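\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Dc}{D_{\mathrm{c}}}
\newcommand{\Dn}{D_{\mathrm{nc}}}

\begin{document}

\title{The Entanglement Cost of Quantum Advantage in Weak-Light Correlation Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much entanglement $K$ separated detectors need to distinguish the light of a single thermal source from independent thermal noise, when every detector receives on average $E$ photons per mode under both hypotheses. The detectors may share any finite-dimensional state, process all modes collectively and exchange unlimited classical messages. The cost is the average number of shared qubits per detector and mode, written as $s\cdot g(E)$, where $g(E)$ is the entropy of a thermal mode. Our results concern the Stein exponent for fixed $K$ and $s$, to leading order as $E\to0$. If a quantum processing center takes part and its own qubits are not charged, we determine the optimal exponent for every $K$ and $s$. The exponent of a joint receiver is then reached exactly when $s\geq1$. Without such a center, we determine the optimal exponent for $s\leq2/K$ and prove that the exponent of a joint receiver is reached exactly when $s\geq2(K-1)/K$. Thus, to leading order, no network of Bell pairs reaches it more cheaply than compressing all the light and teleporting it to one detector.
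\end{abstract}

\section{Introduction}
Deciding whether $K$ weak optical signals have a common origin is a basic task for sensor networks and telescope arrays. In the model of N\"otzel and Munar-Vallespir \cite{source}, the detectors receive in each time bin either the light of one thermal source,
\begin{align}
\rho=\tfrac{1}{\pi E}\int e^{-|\alpha|^2/E}|\alpha\rangle\langle\alpha|^{\otimes K}d\alpha,\label{eq:rho}
\end{align}
or independent thermal noise of the same energy,
\begin{align}
\sigma=\Big(\tfrac{1}{\pi E}\int e^{-|\alpha|^2/E}|\alpha\rangle\langle\alpha|\,d\alpha\Big)^{\otimes K}.\label{eq:sigma}
\end{align}
They showed that the optimal error exponent in asymmetric hypothesis testing is $KE\log K+\mathcal O(E^2)$, and that an interferometer with On-Off detectors attains the leading term. Homodyne and heterodyne detection give only $\mathcal O(E^2)$.

This advantage belongs to a receiver that holds all the light in one place. Over long distances, transport of the light has to be replaced by entanglement and classical communication. Tsang \cite{tsang} used partial transposition to show that local measurements on individual time bins are inefficient for weak thermal light. Gottesman, Jennewein and Croke \cite{gjc} proposed to distribute one entangled state per time bin. Khabiboulline, Borregaard, De Greve and Lukin \cite{khab1,khab2} reduced this to about $\log_2(1/E)$ Bell pairs or Greenberger--Horne--Zeilinger (GHZ) states per photon, and current design studies are based on this figure \cite{chahine}.

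We ask how much entanglement the sensing advantage actually requires, and what exponent a smaller supply can buy. For two sites, the protocol of \cite{khab1} was compared there with the cost of state merging \cite{how}. That cost concerns the transfer of a quantum state, and does not bound a task whose output is one bit. Lower bounds are known for implementing a given nonlocal measurement \cite{bbkw} and for two-party inner product estimation \cite{as}. Distributed hypothesis testing has been studied with limits on the classical rate \cite{ac} and at zero rate \cite{shcb}. To our knowledge, the trade-off between entanglement rate and error exponent for thermal light has not been determined, even for $K=2$.

We determine it to leading order in $E$, for every fixed $K$, in networks with a quantum processing center. Below the threshold at which the full exponent is reached, forwarding part of the light to the center is strictly suboptimal, and the detectors gain by exchanging light with each other. We also find the threshold in networks without a center. It is larger by the factor $2(K-1)/K$, which shows that teleportation to one site is optimal among all networks of Bell pairs. The analogous classical statement is false: $K$ parties can test their strings for equality with about $K/2$ transmitted bits per input bit, rather than $K-1$ \cite{aes}.

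Our first converse turns an entanglement budget into the degree of a polynomial, in the spirit of the polynomial method \cite{beals,razborov}. The second uses that only one party acts at a time. It rests on Lieb's concavity theorem \cite{lieb}, applied along the protocol as Tropp \cite{tropp} applies it along a matrix martingale, and on polynomial approximations of projectors of the kind used for area laws \cite{alv}.

\section{Problem Statement}
Let $K\geq2$. The detectors $1,\ldots,K$ receive $n$ time bins, in the state $\rho^{\otimes n}$ or $\sigma^{\otimes n}$. In the model \emph{with a center} there is a further quantum node $0$, which receives no light. In the model \emph{without a center} this node is absent. The latter includes a purely classical center, which any detector can simulate.

The nodes share an arbitrary state $\omega$, independent of the light, of which node $j$ holds a register of finite dimension $d_j$. The \emph{entanglement rate} is
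\begin{align}
\frac{1}{nK}\sum_{j=1}^K\log d_j .\label{eq:rate}
\end{align}
The budget may be divided unevenly among the detectors, and the register of the center is not charged.

The nodes then use local operations and classical communication. A protocol is a finite tree of arbitrary size. At each inner vertex one node applies an arbitrary instrument to everything it holds and broadcasts the outcome. Each leaf either accepts (``correlated'') or rejects. The measurement operator for reaching a vertex $v$ is a product $\bigotimes_jA_j^v$, where $A_j^v\geq0$ acts on the light and the register of node $j$. At the root all factors equal $\id$. If node $l$ acts at $v$, the children $v'$ of $v$ satisfy
\begin{align}
\sum_{v'}A_l^{v'}=A_l^v,\qquad A_j^{v'}=A_j^v\quad(j\neq l).\label{eq:split}
\end{align}

Fix $\epsilon\in(0,1)$. Let $\beta_{n,\epsilon}(E,R)$ be the infimum of the probability of accepting $\sigma^{\otimes n}$, over all protocols with a center that have rate at most $R$ and accept $\rho^{\otimes n}$ with probability at least $1-\epsilon$. The task is to determine
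\begin{align}
\Dc(E,R):=\limsup_{n\to\infty}-\frac1n\log\beta_{n,\epsilon}(E,R),
\end{align}
and the exponent $\Dn(E,R)$ defined in the same way without a center. Our results hold for every $\epsilon$, and also with $\liminf$ in place of $\limsup$. The limit $n\to\infty$ is always taken before $E\to0$.

We write $R=s\cdot g(E)$, where $g(x):=(x+1)\log(x+1)-x\log x$. Thus $s=1$ is the rate at which a detector can teleport its compressed light. Logarithms are natural, so rates are converted to qubits by dividing by $\log2$.

\section{Results}
Let $H_K(r):=-r\log r-(1-r)\log(1-r)+r\log(K-1)$ and
\begin{align}
\Theta_K(s):=\begin{cases}
H_K(s/2),&0\leq s\leq2/K,\\
\log K-(1-s)\log(K-1),&2/K\leq s\leq1,\\
\log K,&s\geq1.
\end{cases}
\end{align}
The array receives $KE$ photons per time bin, and a joint receiver attains the exponent $\log K$ per photon as $E\to0$ \cite{source}.

\begin{theorem}[Trade-off with a center]\label{thm:center}
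For every fixed $K\geq2$ and $s\geq0$,
\begin{align}
\lim_{E\to0}\frac{\Dc(E,s\cdot g(E))}{KE}=\Theta_K(s).
\end{align}
\end{theorem}

\begin{theorem}[Threshold without a center]\label{thm:nocenter}
There is an absolute constant $c>0$ with the following property. Fix $K\geq2$ and $0\leq s\leq s_K:=2(K-1)/K$. Every limit point $\theta$ of $\Dn(E,s\cdot g(E))/(KE)$ as $E\to0$ satisfies
\begin{align}
H_K(s/2)\leq\theta\leq\min\Big\{\Theta_K(s),\ \log K-\frac{c}{K^2}(s_K-s)^2\Big\}.\label{eq:nocenter}
\end{align}
In particular, the ratio converges to $H_K(s/2)$ for $s\leq2/K$. Among all $s\geq0$, it converges to $\log K$ if and only if $s\geq s_K$.
\end{theorem}

\begin{corollary}[Networks of Bell pairs]\label{cor:bell}
Fix $K\geq2$ and $T\geq0$. Let the shared state consist of maximally entangled pairs whose log-ranks add up to at most $nT\cdot g(E)$, placed freely among the detectors and any number of helper nodes without light. The optimal exponent is $(1+o(1))KE\log K$ as $E\to0$ if and only if $T\geq K-1$.
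\end{corollary}

All lower bounds are attained with maximally entangled pairs. Multipartite resources such as GHZ or W states therefore improve neither the curve $\Theta_K$ nor the two thresholds. The same protocols work when $|\alpha\rangle^{\otimes K}$ in \eqref{eq:rho} is replaced by $\bigotimes_j|e^{i\varphi_j}\alpha\rangle$ with unknown phases that are constant over the $n$ bins. Hence the three statements remain true if acceptance is required for all such phases.

Table \ref{tab} illustrates Theorem \ref{thm:center}. Teleporting a fraction $s$ of the time bins to the center and applying the receiver of \cite{source} gives $s\log K$, which is smaller than $\Theta_K(s)$ for $0<s<1$. For fixed $K$, both sides of \eqref{eq:nocenter} approach $\log K$ quadratically in $s_K-s$. They do not coincide for $K\geq3$ and $2/K<s<s_K$, and we do not determine the exponent without a center in that range.

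\begin{table}[h]
\centering
\caption{Fraction $\Theta_K(s)/\log K$ of the exponent of a joint receiver.\label{tab}}
\begin{tabular}{c|ccccc}
$s$&$0.1$&$0.25$&$0.5$&$0.75$&$1$\\\hline
$K=2$&$0.29$&$0.54$&$0.81$&$0.95$&$1$\\
$K=4$&$0.18$&$0.37$&$0.60$&$0.80$&$1$\\
$K=8$&$0.14$&$0.30$&$0.53$&$0.77$&$1$
\end{tabular}
\end{table}

The function $\Theta_K$ is known in combinatorics. By the diametric theorem of Ahlswede and Khachatrian \cite{ak}, it is the growth rate of the largest subsets of $\{1,\ldots,K\}^N$ of Hamming diameter $sN$. Our protocol mirrors their extremal sets, with a word listing the detectors at which $N$ photons arrived. Their theorem is not used in the proofs.

\section{Proofs and calculations}
We prove the lower bounds in Subsection \ref{sub:ach}. Subsection \ref{sub:red} removes multi-photon events. The upper bounds follow in Subsections \ref{sub:center} and \ref{sub:nocenter}, using three lemmas proved in Subsection \ref{sub:lemmas}. Throughout, $L:=\log(1/E)$, and $C$ denotes constants that depend only on $K$ and $s$ and may change from line to line. We take $E$ sufficiently small and then $n$ sufficiently large.

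\subsection{Exchange of Light and Symmetry Tests}\label{sub:ach}
Fix $u\in[0,1]$, $r\in[0,1-1/K]$ and $\gamma\in(0,1)$. Detector $j$ divides its light with beam splitters into beams $(j,i)$, one for each node $i$, with energy fractions
\begin{align}
\eta_{j0}=u,\qquad\eta_{jj}=(1-u)(1-r),\qquad\eta_{ji}=\frac{(1-u)r}{K-1}\quad(i\neq0,j).
\end{align}
It measures the total photon number $N_{ji}$ of each beam projectively, without resolving time bins. If $|N_{ji}-\eta_{ji}En|>\gamma\eta_{ji}En$ for some beam, the protocol rejects. Otherwise the numbers are broadcast and each beam $(j,i)$ with $i\neq j$ is teleported to node $i$.

The $k$-photon space of $n$ modes is $\mathrm{Sym}^k(\mathbb C^n)$, of dimension at most $e^{ng(k/n)}$. Since $g(xE)/g(E)\to x$ as $E\to0$, the rate is at most
\begin{align}
g\big((1+\gamma)uE\big)+2(K-1)\,g\Big(\tfrac{(1+\gamma)(1-u)rE}{K-1}\Big)=(1+\gamma)\big(u+2(1-u)r+o(1)\big)g(E).\label{eq:achrate}
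\end{align}
Node $i$ now holds $\bigotimes_j\mathrm{Sym}^{N_{ji}}(\mathbb C^n)$. It tests whether its photons lie in the totally symmetric subspace \cite{barenco}. The protocol accepts if all tests pass.

Under the correlated hypothesis, with any phases, the photon numbers are admissible with probability tending to one by the law of large numbers. Given the amplitudes $\alpha\in\mathbb C^n$ and the photon numbers, the state is proportional to $\alpha^{\otimes N}$ with $N:=\sum_{j,i}N_{ji}$. Hence all symmetry tests pass.

Now consider $\sigma^{\otimes n}$ and condition on admissible photon numbers. Let $\mathcal R\subset S_N$ be the group of permutations preserving the origin $j$ of each photon, and $\mathcal C\subset S_N$ the group preserving its destination $i$. Let $P_{\mathcal R}$ and $P_{\mathcal C}$ be the projectors on $(\mathbb C^n)^{\otimes N}$ obtained by averaging over them. The amplitude vectors of the detectors are independent and have unitarily invariant distributions. The conditional state is therefore $P_{\mathcal R}/\tr P_{\mathcal R}$, where $\tr P_{\mathcal R}\geq n^N/|\mathcal R|$.

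A permutation can be written as $\pi\pi'$ with $\pi\in\mathcal R$, $\pi'\in\mathcal C$ in at most $|\mathcal R\cap\mathcal C|$ ways. The traces of all permutation operators are positive and add up to $n(n+1)\cdots(n+N-1)$. Thus the conditional acceptance probability is
\begin{align}
\frac{\tr P_{\mathcal R}P_{\mathcal C}}{\tr P_{\mathcal R}}\leq\frac{|\mathcal R\cap\mathcal C|}{|\mathcal C|}\Big(1+\frac Nn\Big)^N=\Big(1+\frac Nn\Big)^N\prod_i\frac{\prod_jN_{ji}!}{(\sum_jN_{ji})!}.
\end{align}
By Stirling's formula, the exponent divided by $KE$ is at least
\begin{align}
u\log K+(1-u)H_K(r)-\mathcal O(E)-o_\gamma(1),\label{eq:achexp}
\end{align}
where $o_\gamma(1)\to0$ as $\gamma\to0$, uniformly in $E$.

The choice $u=0$, $r=s/2$ needs no center and gives $H_K(s/2)$ for $s\leq s_K$. For $K\geq3$ and $2/K\leq s\leq1$, choose $r=1/K$ and $u=(Ks-2)/(K-2)$. Then $u+2(1-u)r=s$. Since $H_K(1/K)=\log K-(1-2/K)\log(K-1)$, the leading term of \eqref{eq:achexp} is $\Theta_K(s)$.

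To meet the rate constraint exactly, we use these choices with $s'<s$ in place of $s$, and let $E\to0$, then $\gamma\to0$, then $s'\to s$. The case $s=0$ is trivial, and both exponents are non-decreasing in $s$. This proves the lower bounds in both theorems.

\subsection{Reduction to Single Photons}\label{sub:red}
Consider a protocol of rate at most $s\cdot g(E)$ that accepts $\rho^{\otimes n}$ with probability at least $1-\epsilon$ and $\sigma^{\otimes n}$ with probability $\beta$. We have
\begin{align}
\rho=\sum_{k\geq0}p_k|w_k\rangle\langle w_k|,\qquad p_k=\frac{(KE)^k}{(1+KE)^{k+1}},
\end{align}
where $w_k$ is the $k$-photon state of the symmetric combination of the $K$ modes. In particular $w_0=|0\rangle$ and $w_1=|W\rangle:=K^{-1/2}\sum_j|e_j\rangle$, where $e_j$ is one photon at detector $j$.

Thus $\rho^{\otimes n}$ is a mixture over photon numbers $k_1,\ldots,k_n$. Condition on the positions and values of all $k_t\geq2$ and on the number $N$ of bins with $k_t=1$. Let $N'$ be the sum of the $k_t\geq2$, and let $m\geq n-N'$ be the number of bins with $k_t\leq1$. Since $\sum_{k\geq2}kp_k=KE-p_1\leq2K^2E^2$, with probability tending to one we have
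\begin{align}
|N-KEn|\leq3K^2E^2n,\qquad N'\leq3K^2E^2n.\label{eq:typ}
\end{align}
We can therefore fix a value of the conditioning that satisfies \eqref{eq:typ} and has acceptance probability at least $a_0:=(1-\epsilon)/2$.

The multi-photon bins are then in a fixed pure state $\chi$ whose local ranks are at most $2^{N'}$. We add $\chi$ to $\omega$ and restrict each remaining mode to at most one photon. The result is a protocol with the same nodes, acting on $m$ qubits per detector. Let $M$ be its acceptance operator on these $Km$ qubits. From now on $d_j$ denotes the enlarged register dimensions.

Let $\Lambda$ be the projector onto total photon number $N$ on the $Km$ qubits, and put
\begin{align}
\Pi:=\sum_{S\subset\{1,\ldots,m\},\,|S|=N}|W\rangle\langle W|^{\otimes S}\otimes|0\rangle\langle0|^{\otimes S^c},\qquad B:=\binom mN.
\end{align}
The conditional state of the $m$ bins is $\Pi/B$. On the sector with $N+N'$ photons, which supports $|\chi\rangle\langle\chi|\otimes\Lambda$, the state $\sigma^{\otimes n}$ is a multiple of the identity. Hence \eqref{eq:typ} gives
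\begin{align}
\tr M\Lambda&\leq\beta E^{-N-N'}(1+E)^{N+N'+Kn}\leq\beta(e/E)^Ne^{CNEL},\\
K^NB&\geq K^N(m-N)^N/N!\geq(e/E)^Ne^{-CNE}.
\end{align}
Using also $g(E)=E(L+\mathcal O(1))$, we arrive at the facts needed below:
\begin{gather}
Em\leq N,\qquad K^NB\geq E^{-N},\qquad\sum_{j=1}^K\log d_j\leq N(sL+C),\label{eq:red1}\\
a:=\frac{\tr M\Pi}{B}\geq a_0,\qquad b:=\frac{\tr M\Lambda}{K^NB}\leq\beta e^{CNEL}.\label{eq:red2}
\end{gather}
Since $EL\to0$ and $N=KEn(1+\mathcal O(E))$, it suffices to bound $-\frac1N\log b$ from above. In particular, $\Pi\leq\Lambda$ gives $b\geq a_0K^{-N}$, and so the upper bound $\log K$ for every $s$.

\subsection{Converse with a Center}\label{sub:center}
Regard a complex $K\times K$ matrix $G$ as an operator on the span of $e_1,\ldots,e_K$ in one time bin, and define
\begin{align}
F(G):=\frac{1}{K^NB}\sum_{|S|=N}\tr M\big(G^{\otimes S}\otimes|0\rangle\langle0|^{\otimes S^c}\big).\label{eq:F}
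\end{align}
This is a homogeneous polynomial of degree $N$ in the entries of $G$. For the all-ones matrix $J=K|W\rangle\langle W|$ we have $F(J)=a$. If $G$ is unitary, then $M\geq0$ implies $|F(G)|\leq F(\id)\leq b$.

For a matrix with diagonal entries $x$ and off-diagonal entries $y$, write
\begin{align}
F\big(x\id+y(J-\id)\big)=\sum_{k=0}^Nf_kx^{N-k}y^k.\label{eq:fk}
\end{align}
Fix $\gamma>0$ and put $k_0:=\lfloor(s+\gamma)N\rfloor$. Lemma \ref{lem:degree} shows that the terms beyond $k_0$ are negligible:
\begin{align}
\Delta:=\sum_{k>k_0}|f_k|\leq\exp(CN-\gamma NL/K).\label{eq:tail}
\end{align}

Fix $0<t<1/(K-1)$ and consider the matrices
\begin{align}
G(z):=\frac{1+(K-1)t/z}{1+(K-1)tz}\cdot\frac JK+\frac{1-t/z}{1-tz}\cdot\Big(\id-\frac JK\Big),
\end{align}
with diagonal entries $x(z)$ and off-diagonal entries $y(z)$. They have three properties.
\begin{itemize}
\item For $|z|=1$ both fractions involving $z$ have modulus one, so $G(z)$ is unitary and $|x(z)|,|y(z)|\leq1$.
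\item At $z=t$ we have $G(t)=J/(1+(K-1)t^2)$, so again $|x(t)|,|y(t)|\leq1$.
\item The only pole in the closed unit disc is a simple one at $z=0$. The residue of $x$ there is $\frac1K(K-1)t-\frac{K-1}{K}t=0$. Thus $x(z)$ and $zy(z)$ are holomorphic on the closed disc.
\end{itemize}
The function $z^{k_0}\sum_{k\leq\min\{k_0,N\}}f_kx(z)^{N-k}y(z)^k$ is therefore holomorphic on the closed disc, and its modulus on the boundary is at most $b+\Delta$. The maximum principle at $z=t$ yields
\begin{align}
b\geq a\,t^{(s+\gamma)N}\big(1+(K-1)t^2\big)^{-N}-2\Delta.
\end{align}
For fixed $t,\gamma$ and small $E$, the term $2\Delta$ is exponentially smaller than the first term, by \eqref{eq:tail}. Letting $n\to\infty$, $E\to0$ and $\gamma\to0$, in this order, gives
\begin{align}
\limsup_{E\to0}\frac{\Dc(E,s\cdot g(E))}{KE}\leq\log\big(1+(K-1)t^2\big)+s\log\frac1t.
\end{align}
For $0<s<2/K$ the choice $t^2=s/((K-1)(2-s))$ is admissible and gives $H_K(s/2)$. For $s=0$ we let $t\to0$. For $2/K\leq s\leq1$ we let $t\to1/(K-1)$ and obtain $\log K-(1-s)\log(K-1)$. This completes the proof of Theorem \ref{thm:center}.

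\subsection{Converse without a Center}\label{sub:nocenter}
Since $\Dn\leq\Dc$, only the second term of the minimum in \eqref{eq:nocenter} remains. Let $\theta$ be a limit point and fix $\delta>\log K-\theta\geq0$. By \eqref{eq:red2} there are arbitrarily small $E$, and for each of them arbitrarily large $n$, with a reduced protocol satisfying $b\leq K^{-N}e^{\delta N}$. For this protocol,
\begin{align}
\tr M\big(\Pi-\tfrac{a_0}{2}e^{-\delta N}\Lambda\big)\geq\tfrac{a_0}{2}B.\label{eq:linear}
\end{align}
We show that \eqref{eq:linear} forces $s$ to be close to $s_K$.

\paragraph{Refining the measurement}
The left side of \eqref{eq:linear} is linear in $\omega$, so we may assume $\omega=|\Omega\rangle\langle\Omega|$. We add $K$ levels to the tree, in which the operators $A_1^v,\ldots,A_K^v$ are split in turn into terms of rank at most one. This preserves \eqref{eq:split}. At a leaf $v$ we now have $A_j^v=|\xi_j^v\rangle\langle\xi_j^v|$, and the measurement operator on the light is $|\psi_v\rangle\langle\psi_v|$ with $\psi_v:=(\id\otimes\langle\Omega|)\bigotimes_j\xi_j^v$.

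Call a leaf \emph{good} if $\|\Pi\psi_v\|^2>\frac{a_0}{2}e^{-\delta N}\|\Lambda\psi_v\|^2$. Only good leaves contribute positively to \eqref{eq:linear}. With \eqref{eq:red1} this gives
\begin{align}
\sum_{v\text{ good}}\|\Pi\psi_v\|^2\geq\tfrac{a_0}{2}B\geq e^{NL-CN}.\label{eq:good}
\end{align}
For a good leaf, the unit vector $\tau_v:=\Pi\psi_v/\|\Pi\psi_v\|$ is invariant under permutations of the detectors. Its marginal $\mu_v$ on detector $j$, and its marginal $\nu_v$ on the other detectors listed in increasing order, thus do not depend on $j$. They have the same von Neumann entropy $S_v$, and mean photon numbers $N/K$ and $N(K-1)/K$.

\paragraph{Approximating the projector}
Lemma \ref{lem:filter} provides an operator $P=\sum_wc_w\bigotimes_jU_{w,j}$, with unitaries $U_{w,j}$ on the light of detector $j$, such that
\begin{align}
\|(P-\Pi)\psi\|\leq e^{-\delta N}\|\Lambda\psi\|\quad\text{for all }\psi,\qquad\Gamma:=\sum_w|c_w|\leq e^{c_0\sqrt\delta NL+CN},\label{eq:filter}
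\end{align}
where $c_0$ is an absolute constant. For a good leaf it follows that
\begin{align}
\|P\psi_v-\Pi\psi_v\|\leq\zeta\|\Pi\psi_v\|,\qquad\zeta:=\sqrt{2/a_0}\,e^{-\delta N/2}.\label{eq:close}
\end{align}

\paragraph{One inequality for each detector}
Fix $j$, and let $\Omega=\sum_i\sqrt{\lambda_i}\,|i\rangle|i'\rangle$ be the Schmidt decomposition between detector $j$ and the others. Put $U_{w,-j}:=\bigotimes_{l\neq j}U_{w,l}$. For an operator $Y$ on a space of dimension $d$, let $\mathcal E(Y):=Y+\frac{\tr Y}{d}\id$. At every vertex $v$ define
\begin{align}
X_j^v&:=\mathcal E\Big(\sum_{w,i}|c_w|\sqrt{\lambda_i}\;U_{w,j}\langle i|A_j^v|i\rangle U_{w,j}^\dagger\Big),\\
Z_j^v&:=\mathcal E\Big(\sum_{w,i}|c_w|\sqrt{\lambda_i}\;U_{w,-j}\langle i'|\textstyle\bigotimes_{l\neq j}A_l^v|i'\rangle U_{w,-j}^\dagger\Big).
\end{align}
These act on the light of detector $j$ and on the light of the other detectors, respectively. Each is either zero or positive definite with condition number at most $2^{Km}$. At the root both equal $\kappa_j\id$, where
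\begin{align}
\kappa_j=2\Gamma\sum_i\sqrt{\lambda_i}\leq2\Gamma\sqrt{d_j}.\label{eq:kappa}
\end{align}

At a leaf,
\begin{align}
P\psi_v=\sum_{w,i}c_w\sqrt{\lambda_i}\;U_{w,j}\langle i|\xi_j^v\rangle\otimes U_{w,-j}\langle i'|\textstyle\bigotimes_{l\neq j}\xi_l^v\rangle.
\end{align}
Giving each tensor factor a square root of $c_w\sqrt{\lambda_i}$ shows that, at a good leaf, Lemma \ref{lem:cut} applies to $\phi=P\psi_v$, $X=X_j^v$ and $Z=Z_j^v$.

By \eqref{eq:close}, we have $\|\phi\|\geq(1-\zeta)\|\Pi\psi_v\|$, and the marginals of $\phi/\|\phi\|$ are within $4\zeta$ of $\mu_v$ and $\nu_v$ in trace norm. The spectra of $\log X_j^v$ and $\log Z_j^v$ lie in intervals of length at most $Km$. As $\zeta$ is exponentially small in $n$, replacing the marginals by $\mu_v$ and $\nu_v$ changes the traces in Lemma \ref{lem:cut} by $o(1)$, uniformly in $v$. The same holds for the entropy, by Fannes' inequality. For large $n$, every good leaf and every $j$, we conclude that
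\begin{align}
\log\|\Pi\psi_v\|^2\leq\tr\mu_v\log X_j^v+\tr\nu_v\log Z_j^v+S_v+1.\label{eq:cutbound}
\end{align}

\paragraph{Two quantities that decrease along the protocol}
We regard all $X_j^v$ as operators on the same $m$ qubits, with photon number operator $\hat n$. Likewise, all $Z_j^v$ act on the same $(K-1)m$ qubits, with photon number operator $\hat n'$. Define
\begin{align}
V(v)&:=\tr\exp\Big(-L\hat n+\sum_{j=1}^K\log X_j^v\Big),\\
V'(v)&:=\tr\exp\Big(-L\hat n'+\frac{1}{K-1}\sum_{j=1}^K\log Z_j^v\Big),
\end{align}
with the value zero if one of the arguments vanishes.

We use Lieb's theorem \cite[Theorem 6 and Corollary 6.1]{lieb}: for Hermitian $H$ and $k\geq1$, the map
\begin{align}
(Y_1,\ldots,Y_k)\mapsto\tr\exp\Big(H+\frac1k\sum_{i=1}^k\log Y_i\Big)
\end{align}
is jointly concave on positive definite matrices. It is homogeneous of degree one, and hence superadditive. It is also monotone in each argument.

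Suppose detector $l$ acts at $v$. By \eqref{eq:split}, $X_l^v$ is the sum of its values at the children, while the other $X_j^v$ are unchanged. Conversely, $Z_l^v$ is unchanged, while each of the other $K-1$ operators $Z_j^v$ is the sum of its values at the children. Here we use the absence of a center, whose action would split all $K$ of them.

Superadditivity with $k=1$ and with $k=K-1$ now gives $\sum_{v'}V(v')\leq V(v)$ and $\sum_{v'}V'(v')\leq V'(v)$. Children with a vanishing argument are omitted in this step, which monotonicity permits. By induction over the tree,
\begin{align}
\sum_{v\text{ leaf}}V(v)\leq(1+E)^m\prod_j\kappa_j,\qquad\sum_{v\text{ leaf}}V'(v)\leq(1+E)^{(K-1)m}\prod_j\kappa_j^{1/(K-1)}.\label{eq:super}
\end{align}

\paragraph{Combining the inequalities}
The Gibbs variational principle states that $\log\tr e^H\geq\tr\mu H+S(\mu)$ for every state $\mu$. At a good leaf it yields
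\begin{align}
\sum_j\tr\mu_v\log X_j^v&\leq\log V(v)-S_v+\frac{NL}{K},\\
\sum_j\tr\nu_v\log Z_j^v&\leq(K-1)\Big(\log V'(v)-S_v+\frac{(K-1)NL}{K}\Big).
\end{align}
We insert these bounds into the average of \eqref{eq:cutbound} over $j$. The entropies cancel, leaving
\begin{align}
\|\Pi\psi_v\|^2\leq V(v)^{\frac1K}\,V'(v)^{\frac{K-1}{K}}\exp\Big(\frac{1+(K-1)^2}{K^2}NL+1\Big).
\end{align}
We sum over the good leaves and apply H\"older's inequality. With \eqref{eq:good}, \eqref{eq:super} and $Em\leq N$ we obtain
\begin{align}
NL\leq\frac2K\sum_j\log\kappa_j+\frac{1+(K-1)^2}{K^2}NL+CN,
\end{align}
that is, $2\sum_j\log\kappa_j\geq s_KNL-CN$. On the other hand, \eqref{eq:kappa}, \eqref{eq:filter} and \eqref{eq:red1} give
\begin{align}
2\sum_j\log\kappa_j\leq\big(s+2Kc_0\sqrt\delta\big)NL+CN.
\end{align}
Dividing by $NL$ and letting $E\to0$ shows $s_K-s\leq2Kc_0\sqrt\delta$. As $\delta>\log K-\theta$ was arbitrary, \eqref{eq:nocenter} holds with $c=1/(4c_0^2)$. Since $H_K(s_K/2)=\log K$, Theorem \ref{thm:nocenter} follows.

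\begin{IEEEproof}[Proof of Corollary \ref{cor:bell}]
Merge all helper nodes with detector $1$. Pairs inside one laboratory can be prepared locally, and every other pair contributes to exactly two of the $d_j$. We obtain a protocol without a center and with $s=2T/K$, so Theorem \ref{thm:nocenter} requires $T\geq K-1$. Conversely, the protocol of Subsection \ref{sub:ach} with $u=0$ uses only pairs between detectors, each counted twice in \eqref{eq:rate}. For $s=s_K$ it has $T=K-1$.
\end{IEEEproof}

\subsection{Proofs of Lemmas \ref{lem:degree}, \ref{lem:cut} and \ref{lem:filter}}\label{sub:lemmas}
\begin{lemma}\label{lem:degree}
For a reduced protocol satisfying \eqref{eq:red1}, with or without a center, the coefficients in \eqref{eq:fk} obey
\begin{align}
|f_k|\leq\exp\big(CN+(sN-k)L/K\big).
\end{align}
\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:degree}]
Let $\mathsf T_j$ denote partial transposition at detector $j$, and let $A$ be the acceptance operator on light and registers together. Both $A$ and $\id-A$ are sums of products of positive operators, so $0\leq A^{\mathsf T_j}\leq\id$. Moreover $\|\omega^{\mathsf T_j}\|_1\leq d_j$, by the Schmidt decomposition and convexity. Every operator $Y$ on the light therefore satisfies
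\begin{align}
|\tr MY|=\big|\tr A^{\mathsf T_j}(Y^{\mathsf T_j}\otimes\omega^{\mathsf T_j})\big|\leq d_j\|Y^{\mathsf T_j}\|_1.\label{eq:ppt}
\end{align}

For $u\in\mathbb C^K$, let $G_u$ have diagonal entries $1$ and off-diagonal entries $u_iu_l$. Expand $F(G_u)=\sum_{\mathbf k}F_{\mathbf k}u_1^{k_1}\cdots u_K^{k_K}$, where $0\leq k_i\leq N$. Setting all $u_i$ equal shows that $f_k$ is the sum of the $F_{\mathbf k}$ with $k_1+\cdots+k_K=2k$.

Fix $j$. Take $|u_j|=E^{-1/2}$, $|u_l|=1$ for $l\neq j$, and $|z|=E$. For $l\neq j$, the map $\mathsf T_j$ sends $|e_j\rangle\langle e_l|$ to $|0\rangle\langle e_{jl}|$, where $e_{jl}$ has one photon at each of $j$ and $l$. Hence
\begin{align}
\big(|0\rangle\langle0|+zG_u\big)^{\mathsf T_j}=|0\rangle\langle0|+|0\rangle\langle p|+|p'\rangle\langle0|+Y',
\end{align}
where $p,p'$ are orthogonal to the vacuum, $\|p\|^2=\|p'\|^2=(K-1)E$, and $Y'$ has at most $K^2$ nonzero entries, each of modulus $E$. The first three terms together have the singular values of $\left(\begin{smallmatrix}1&\|p\|\\\|p\|&0\end{smallmatrix}\right)$, which add up to $\sqrt{1+4(K-1)E}$. The whole operator thus has trace norm at most $1+2K^2E$.

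The operator $\sum_{|S|=N}G_u^{\otimes S}\otimes|0\rangle\langle0|^{\otimes S^c}$ is the coefficient of $z^N$ in $(|0\rangle\langle0|+zG_u)^{\otimes m}$. Cauchy's estimate in $z$, together with \eqref{eq:ppt} and \eqref{eq:red1}, gives
\begin{align}
|F(G_u)|\leq\frac{d_jE^{-N}(1+2K^2E)^m}{K^NB}\leq d_je^{2K^2N}.
\end{align}
Cauchy's estimate in $u$ then gives $|F_{\mathbf k}|\leq d_je^{2K^2N}E^{k_j/2}$ for every $j$. If $k_1+\cdots+k_K=2k$, the geometric mean of these $K$ bounds is $e^{2K^2N}(E^k\prod_jd_j)^{1/K}$. There are at most $(N+1)^K$ indices $\mathbf k$, so \eqref{eq:red1} proves the claim.
\end{IEEEproof}

The next lemma is a bipartite form of the Hiai--Petz inequality between the Umegaki and Belavkin--Staszewski relative entropies \cite{hp}. We give a direct proof.
\begin{lemma}\label{lem:cut}
Let $\phi=\sum_ix_i\otimes z_i\neq0$ be a finite sum in a finite-dimensional bipartite space, and let $\mu,\nu$ be the marginals of $\phi/\|\phi\|$. If $X\geq\sum_i|x_i\rangle\langle x_i|$ and $Z\geq\sum_i|z_i\rangle\langle z_i|$ are positive definite, then
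\begin{align}
\log\|\phi\|^2\leq\tr\mu\log X+\tr\nu\log Z+S(\mu).
\end{align}
\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:cut}]
Let $\mathbf x$ and $\mathbf z$ be the matrices with columns $x_i$ and $z_i$. The coefficient matrix of $\phi/\|\phi\|$ is $\Psi=\mathbf x\mathbf z^T/\|\phi\|$, with $\Psi\Psi^\dagger=\mu$ and $\Psi^\dagger\Psi=\nu^T$. Since $X^{-1/2}\mathbf x$ and $Z^{-1/2}\mathbf z$ are contractions,
\begin{align}
\|X^{-1/2}\Psi(Z^T)^{-1/2}\|_\infty\leq1/\|\phi\|.
\end{align}
Consider $f(w):=\tr\Psi^\dagger\mu^{w/2}X^{-w/2}\Psi(Z^T)^{-w/2}$, with powers of $\mu$ taken on its support. This function is entire and bounded on the strip $0\leq\operatorname{Re}w\leq1$. For $\operatorname{Re}w=0$, the Cauchy--Schwarz inequality gives $|f(w)|\leq1$. For $\operatorname{Re}w=1$ we have $\|\Psi^\dagger\mu^{w/2}\|_1=\tr\mu=1$, and so $|f(w)|\leq1/\|\phi\|$.

The three-lines theorem yields $|f(w)|\leq\|\phi\|^{-w}$ for $w\in[0,1]$. As $f(0)=1$, it follows that $\operatorname{Re}f'(0)\leq-\log\|\phi\|$. This is the claim, because $2f'(0)=-S(\mu)-\tr\mu\log X-\tr\nu\log Z$.
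\end{IEEEproof}

\begin{lemma}\label{lem:filter}
There is an absolute constant $c_0$ such that, for $E<1$, $Em\leq N$ and $\delta\geq1/N$, some linear combination $P=\sum_wc_w\bigotimes_jU_{w,j}$ of product unitaries satisfies \eqref{eq:filter}.
\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:filter}]
We use the small-error polynomial approximation of the OR function \cite{kls,bcwz}: there is an absolute constant $c_0$ such that, for $\delta\geq1/N$, some real polynomial $q$ of degree $\ell\leq\min\{N,c_0\sqrt\delta N\}$ satisfies $q(0)=1$ and $|q(k)|\leq e^{-\delta N}$ for $k=1,\ldots,N$.

Let $Q_t:=\id-|0\rangle\langle0|-|W\rangle\langle W|$ on the $K$ qubits of bin $t$, and $Q:=\sum_tQ_t$. Each projector $Q_t$ conserves the photon number of its bin and vanishes on an empty bin. Hence $Q$ commutes with $\Lambda$. On the range of $\Lambda$ its spectrum lies in $\{0,\ldots,N\}$, and its kernel there is the range of $\Pi$. Thus $P:=q(Q)\Lambda$ satisfies the first part of \eqref{eq:filter}.

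Newton's formula reads $q(x)=\sum_{k\leq\ell}q_k\binom xk$, where $q_k$ is the $k$-th forward difference at zero. Since $\ell\leq N$, we have $|q_k|\leq2^k$. As the $Q_t$ are commuting projectors,
\begin{align}
q(Q)=\sum_{k\leq\ell}q_k\sum_{|S|=k}\prod_{t\in S}Q_t.
\end{align}
Each $Q_t$ is a combination of $4^K$ products of Pauli matrices, with coefficients of modulus at most one. Further, if $\hat N$ is the total photon number, then
\begin{align}
\Lambda=\frac{1}{Km+1}\sum_{k=0}^{Km}e^{2\pi ik(\hat N-N)/(Km+1)}
\end{align}
is an average of product unitaries. Multiplying out, we obtain an expansion of $P$ with
\begin{align}
\sum_w|c_w|\leq\sum_{k\leq\ell}\binom mk(2\cdot4^K)^k\leq E^{-\ell}(1+2\cdot4^KE)^m\leq e^{\ell L+CN},
\end{align}
which is the second part of \eqref{eq:filter}.
\end{IEEEproof}

\section{Conclusion}
We studied correlation sensing by separated detectors that share a limited amount of entanglement. For fixed $K$ and to leading order in the energy, we found the complete trade-off between entanglement rate and error exponent when a quantum center is available, and the exact rate needed for the full exponent when it is not. Teleporting all compressed light to one site is an optimal use of Bell pairs if the full exponent is required. With a smaller budget, the detectors do better by exchanging light than by forwarding a part of it.

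For $K\geq3$ and $2/K<s<s_K$, the exponent without a center remains open, and we conjecture that it equals the lower bound $H_K(s/2)$. Further open cases are unequal intensities, partially coherent sources, background light and non-vanishing energy. Finally, our protocol uses collective symmetry tests, and it would be of practical interest to know how much of $\Theta_K$ can be reached with simpler receivers.

\end{document}
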